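\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,mathtools}
\usepackage{booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\kk}{\bm{k}}
\newcommand{\rr}{\bm{r}}
\newcommand{\f}{\bm{f}}
\newcommand{\g}{\bm{g}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\med}{median}

\title{\LARGE \bf The High-Accuracy Trade-off between Memory, Bandwidth and Delay in Cloud-Assisted Control with Mat\'ern Gaussian Process Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that cannot store its learned dynamics model can fetch parts of it from a cloud. Existing designs certify a tracking error for one protocol, which leaves open what the best protocol achieves. We study this question in the limit of high accuracy for sampled, fully actuated systems. The unknown term is drawn from a Mat\'ern-type Gaussian process of smoothness $\nu>1$ on $\mathbb{R}^d$, and the reference has bounded speed and is revealed online. For every local memory $M$ and delay $T$, we determine the minimal bandwidth $B$ over all causal schemes up to a factor depending only on $d$. In the memory-limited regime $BT^{-d}\ll M\ll BT$, we obtain the sharp law $(d+1)M(BT)^d\sim N^{d+1}$, where $N$ is the number of bits that describe the dynamics, to the required accuracy, on the set reachable within one delay. For $M>N$, we determine the minimal bandwidth exactly. The law is attained by a periodic, uncoded transmission in which the local system decides what to keep. This scheme tolerates unlimited model updates in the cloud once the learned model meets a fixed coarse accuracy.
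\end{abstract}

\section{INTRODUCTION}

Wearable robots, drones and underwater vehicles are exposed to forces that are hard to model before deployment. Gaussian process (GP) regression \cite{rasmussen} can learn these forces, and its uniform error bounds \cite{uniform} turn the learned model into a tracking guarantee. However, an accurate model of a large workspace may not fit into the memory of an embedded controller.

Lederer, Zhang, Tesfazgi and Hirche \cite{source} therefore keep the data in a cloud, which sends the controller those local models that may soon become active. Their protocol eventually stops learning in order to respect the memory constraint. From its analysis, they argue informally that bandwidth and delay govern the attainable accuracy, while memory matters much less. Later work treats computational delays \cite{dai23}, streaming GP experts \cite{skygp} and event-triggered remote learning \cite{dai26}. These results are guarantees for particular designs. Lower bounds for all designs are the subject of data-rate theorems \cite{tatikonda,nair} and rate-cost trade-offs \cite{atay}, in which the channel carries information about the state. Han, Kostina and Hassibi \cite{han} characterize the communication needed for learning-based control of linear plants. To our knowledge, no result determines how memory, bandwidth and delay jointly limit the use of a nonparametric model.

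This paper derives such limits for sampled, fully actuated systems with a differentiable Mat\'ern-type prior, as the tolerated error tends to zero. In contrast to \cite{source}, the reference is revealed online, as when a human commands the motion. The cloud then knows only that the system lies in the set reachable within one delay $T$. Suppose that the model on this set takes $N$ bits. We show that a memory of $M\ll N$ bits suffices, and that for $BT^{-d}\ll M\ll BT$ the smallest possible bandwidth $B$ satisfies
\begin{align}\label{eq:law}
(d+1)\,M\,(BT)^d\sim N^{d+1}.
\end{align}
Doubling the bandwidth is thus worth as much as multiplying the memory by $2^d$. Memory beyond a constant multiple of the bandwidth-delay product brings no further gain. In our setting, these two facts make the informal claim of \cite{source} precise. We also prove that \eqref{eq:law} is out of reach whenever the cloud decides what is stored locally.

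Our scheme adapts the cyclic transmission used in broadcast disks \cite{disks} and video broadcasting, where bandwidth is also traded against client storage \cite{gao}. The lower bound regards the possible futures of one system as different receivers of a broadcast. It builds on the acyclic-subgraph bound of index coding \cite{index} and on chain-rule arguments from coded caching \cite{man,yu}, which has also been studied for location-based content \cite{wan}. For unrestricted codes, the general bounds in \cite{man,yu,wan} are tight up to constant factors. The sharp constant in \eqref{eq:law} comes from a geometric fact: the locations that can be reached before a given one lie in a half-space.

Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:main} presents the transmission scheme and the lower bounds, and Section~\ref{sec:err} derives the optimal tracking error and incorporates online learning. The bounds are evaluated in Section~\ref{sec:eval}, and Section~\ref{sec:conc} concludes.

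\section{PROBLEM DESCRIPTION}\label{sec:prob}

We consider sampled systems of the form\footnote{Notation: $\|\cdot\|$ is the Euclidean norm, $\Ball(\x,R)$ the closed ball with center $\x$ and radius $R$, $\omega_d$ the volume of the unit ball in $\mathbb{R}^d$ with $\omega_0=1$, and $(s)_+=\max\{s,0\}$. Logarithms, the entropy $H$, the mutual information $I$ and the divergence $\mathrm{KL}$ are in bits. We write $\sim$ if a ratio tends to $1$, and $\asymp$ if it is bounded above and below by positive constants depending only on $d$.}
\begin{align}\label{eq:sys}
\x_{t+1}=\bm{a}(\x_t,\ldots,\x_{t-n+1})+\f(\x_t)+\bm{u}_t,
\end{align}
where $\x_t,\bm{u}_t\in\mathbb{R}^d$, the function $\bm{a}$ is known and Lipschitz, and $\f$ is unknown. The case $n=1$ is a standard model for studying the limits of feedback \cite{xie}. The case $n=2$ includes discretized mechanical systems in an unknown position-dependent force field.

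\begin{assumption}\label{ass:gp}
The components of $\f$ are independent, centered, stationary GPs with a common continuous spectral density $S>0$. For some $\nu>1$ and $c_f>0$, it holds that $\|\bm{\xi}\|^{2\nu+d}S(\bm{\xi})\to c_f$ as $\|\bm{\xi}\|\to\infty$.
\end{assumption}

This covers the isotropic Mat\'ern kernels with $\nu>1$, and it implies continuously differentiable sample paths. It does not cover the squared exponential kernel.

\begin{assumption}\label{ass:ref}
The workspace $\mathbb{X}$ is a closed ball around the origin. A reference is admissible if $\rr_t\in\mathbb{X}$ and $\|\rr_{t+1}-\rr_t\|\leq v$ for all $t$, where $v>0$ is fixed. For $t\leq0$, we have $\x_t=\rr_t=\bm{0}$.
\end{assumption}

A \emph{scheme} with memory $M$, bandwidth $B$ and integer delay $T\geq1$ consists of arbitrary measurable maps
\begin{align}
Y_t&=\Gamma_t(\f,\rr_{\leq t-T})\in\{0,1\}^B,\label{eq:cloud}\\
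(\bm{u}_t,W_{t+1})&=\Pi_t(W_t,Y_t,\bar{\x}_t,\rr_{\leq t+1}).\label{eq:local}
\end{align}
Here, $Y_t$ is the packet arriving at time $t$, $W_t\in\{0,1\}^M$ is the local memory, and $\bar{\x}_t$ is the sensor reading. The initial memory $W_0$ may depend on $\f$. All maps may use a common random seed independent of $\f$.

The cloud in \eqref{eq:cloud} knows $\f$, so it can reproduce all sufficiently old measurements. Lower bounds for this model hence apply to every learning method and to an unlimited uplink. As usual in information theory, we do not charge for computation or for fixed codebooks, and a packet can be read on arrival without being stored.

\begin{assumption}\label{ass:dig}
The inputs satisfy $\bm{u}_t\in\Delta\mathbb{Z}^d$, and $\bar{\x}_t=[\x_t]$, where $[\cdot]$ rounds each coordinate down to $\Delta\mathbb{Z}$. As the tolerated error $\eps$ tends to $0$, it holds that $\Delta=o(\eps)$ and $\log(1/\Delta)=o(\eps^{-d/\nu})$.
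\end{assumption}

For example, $\Delta=\eps^2$ is admissible. Finite resolution prevents the controller from using the digits of the state as an unlimited memory.

A scheme is \emph{$\eps$-safe with probability $p$} if, on an event of probability at least $p$,
\begin{align}\label{eq:safe}
\|\x_t-\rr_t\|\leq\eps\quad\text{for all $t$ and all admissible references.}
\end{align}
We ask which $M$ and $B$ allow this with probability close to one. Throughout, the limit $\eps\to0$ is taken first, with the system, $v$ and $T$ fixed.

\section{LIMITS OF CLOUD-ASSISTED CONTROL}\label{sec:main}

We first quantify the size of a GP model in Section~\ref{sub:len}. This gives the unit in which Section~\ref{sub:scheme} states sufficient resources and Section~\ref{sub:conv} states necessary ones.

\subsection{Description Length of Gaussian Process Models}\label{sub:len}

For a continuous random field $\g$ and a closed cube $\mathbb{A}$, let $\ell(\g,\mathbb{A},\eps,p)$ be the logarithm of the smallest number of functions $\bm{c}:\mathbb{A}\to\mathbb{R}^d$ such that, with probability at least $p$, one of them satisfies $\sup_{\mathbb{A}}\|\g-\bm{c}\|\leq\eps$. We call these functions codewords.

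\begin{lemma}\label{lem:len}
Under Assumption~\ref{ass:gp}, there is a $\kappa\in(0,\infty)$ such that, for every cube $\mathbb{A}$ and every $p\in(0,1)$,
\begin{align}\label{eq:len}
\ell(\f,\mathbb{A},\eps,p)\sim\kappa\vol(\mathbb{A})\,\eps^{-d/\nu}\qquad\text{as }\eps\to0.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:len}.
\end{proof}

This auxiliary result is the analogue of a theorem of Dereich and Scheutzow for fractional Brownian motion \cite{dereich}, whose use of self-similarity we follow. It suggests the unit
\begin{align}
h=h(\eps)=\kappa\,\omega_d v^d\eps^{-d/\nu},
\end{align}
which is the size of the model on the set reachable in one step. The set reachable within one delay takes $N=T^dh$ bits.

We call a pair $(m,b)$ of positive numbers \emph{achievable} if, for every workspace, there are schemes with $M\leq mh$ and $B\leq bh$ that are $\eps$-safe with probability tending to $1$ as $\eps\to0$. The trade-off is described by the non-increasing function
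\begin{align}
b^*(m)=\inf\{b:(m,b)\text{ is achievable}\}.
\end{align}

\subsection{Transmission Scheme}\label{sub:scheme}

Divide the workspace into small cubic cells, and describe $\f$ near each cell by the binary index of a codeword. Let $\mathbb{C}(\rr,s)$ be the set of cells that meet $\Ball(\rr,sv)$. For an integer period $w\geq2$, cut each index into $w$ equally long pieces and proceed as follows.
\begin{enumerate}
\item The packet $Y_t$ carries piece number $t\bmod w$ of every cell in $\mathbb{C}(\rr_{t-T},T+w-1)$.
\item For $j=1,\ldots,w-1$, the memory $W_t$ retains from $Y_{t-j}$ only the pieces of the cells in $\mathbb{C}(\rr_t,w-1-j)$.
\item The controller assembles the codeword $\bm{c}$ of the cell containing $\rr_t$ and applies the feedback linearizing input
\begin{align}\label{eq:ctrl}
\bm{u}_t=\big[\rr_{t+1}-\bm{a}(\bar{\x}_t,\ldots,\bar{\x}_{t-n+1})-\bm{c}(\bar{\x}_t)\big].
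\end{align}
\end{enumerate}
Thus, a piece is kept only while its cell can be reached before the piece is sent again. The cloud could not apply this rule, since it does not know $\rr_t$. In units of $h$, the rule occupies the memory
\begin{align}\label{eq:mw}
m_w=\frac1w\sum_{s=1}^{w-2}s^d .
\end{align}
These numbers increase strictly from $m_2=0$ to infinity. Let $\beta(m)$ be the piecewise linear function with $\beta(m_w)=1/w$, and let $w(m)$ be the integer $w\geq2$ with $m_w<m\leq m_{w+1}$.

If the whole reachable set fits into the memory, it is enough to send the cells that enter it. With a unit vector $\bm{e}$, this takes the normalized bandwidth
\begin{align}
\varphi_T=\vol\big(\Ball(\bm{e},T)\setminus\Ball(\bm{0},T)\big)/\omega_d .
\end{align}
A chord of length $l$ parallel to $\bm{e}$ contributes $\min\{1,l\}$ to this volume. Hence, $\varphi_T\asymp T^{d-1}$, and $\varphi_T\sim\omega_{d-1}T^{d-1}/\omega_d$ as $T\to\infty$.

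\begin{theorem}\label{th:ach}
Let Assumptions~\ref{ass:gp}--\ref{ass:dig} hold, and let $m>0$ and $w=w(m)$. Then,
\begin{align}\label{eq:upper}
b^*(m)\leq(T+w)^d\beta(m).
\end{align}
If $m>T^d$, then also $b^*(m)\leq\varphi_T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Lower Bounds for Arbitrary Schemes}\label{sub:conv}

A general scheme has many more options. It can store and send coded combinations of different cells, learn from local measurements, and deviate from the reference on purpose. The following bounds hold regardless.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{ass:gp}--\ref{ass:dig} hold, and let $m,b>0$ and $w=w(m)$. Suppose that
\begin{align}\label{eq:lower}
b<\max\big\{(T-w+1)_+^d\,\beta(m),\ \varphi_T\big\}.
\end{align}
Then, on every sufficiently large workspace, the probability with which a scheme with $M\leq mh$ and $B\leq bh$ can be $\eps$-safe tends to $0$ as $\eps\to0$.

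Call a scheme cloud-managed if, apart from $o(h)$ bits, $W_t$ is determined by $\f$, the seed and $\rr_{\leq t-T}$. For such schemes, the same conclusion also holds whenever $m+2b<T^d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Together, Theorems~\ref{th:ach} and~\ref{th:conv} give $b^*(m)=\varphi_T$ for $m>T^d$, and
\begin{align}\label{eq:sandwich}
\Big(1-\frac{w-1}{T}\Big)_+^d\leq\frac{b^*(m)}{T^d\beta(m)}\leq\Big(1+\frac{w}{T}\Big)^d
\end{align}
for all $m$. If $T\to\infty$ and $m=o(T^d)$, then $w/T\to0$ and both sides tend to $1$. In this regime, no form of coding or local learning improves on the scheme of Section~\ref{sub:scheme}, not even by a constant factor.

\section{OPTIMAL TRACKING ERROR BOUNDS}\label{sec:err}

To express these results in terms of the tracking error, fix $T$ and the ratio $\theta=M/B$. Let $b_\theta$ be the infimum of all $b$ for which $(\theta b,b)$ is achievable, and define $\eps^*$ by $h(\eps^*)=B/b_\theta$. This is the optimal error as $B\to\infty$: for every $\gamma\in(0,1)$, the bound $(1+\gamma)\eps^*$ can be guaranteed on every workspace with probability tending to $1$, whereas $(1-\gamma)\eps^*$ cannot.

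\begin{theorem}\label{th:err}
Under Assumptions~\ref{ass:gp}--\ref{ass:dig}, we have
\begin{align}\label{eq:eps}
\eps^*=(vT)^\nu\big(\kappa\omega_d/N\big)^{\nu/d},
\end{align}
where $N=BT^d/b_\theta$ has the following properties.
\begin{enumerate}
\item[(i)] For all $T$ and $M/B$,
\begin{align*}
N\asymp\med\Big\{B,\ \big(M(BT)^d\big)^{\frac1{d+1}},\ BT\Big\}.
\end{align*}
\item[(ii)] If $MT^d/B\to\infty$ and $M/(BT)\to0$, then \eqref{eq:law} holds.
\item[(iii)] If $M>BT^d/\varphi_T$, then $N=BT^d/\varphi_T$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:err}.
\end{proof}

In regime (ii), the optimal error is asymptotically proportional to
\begin{align}
v^\nu\;T^{\frac{\nu d}{d+1}}\;B^{-\frac{\nu}{d+1}}\;M^{-\frac{\nu}{d(d+1)}} .
\end{align}
The magnitudes of the exponents of delay, bandwidth and memory are therefore in the ratio $d^2:d:1$. By Theorem~\ref{th:conv}, cloud-managed schemes attain at best \eqref{eq:eps} with $N=M+2B$. This is a vanishing fraction of the optimal $N$ throughout regime (ii).

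So far, the cloud has known $\f$. In practice, it holds a learned model $\bm{\mu}_t$ when it forms $Y_t$, together with an error bound
\begin{align}\label{eq:band}
\|\f(\x)-\bm{\mu}_t(\x)\|\leq\eta_t(\x)\leq\bar\eta\quad\forall t\geq0,\ \x\in\mathbb{X}^+,
\end{align}
where $\mathbb{X}^+$ is the set of points within distance $v$ of $\mathbb{X}$. GP regression provides bounds $\eta_t$ of this type with high probability \cite{uniform,source}.

\begin{theorem}\label{th:learn}
Let Assumptions~\ref{ass:gp}--\ref{ass:dig} hold, fix $\mathbb{X}$ and $m>0$, and let $b$ exceed the right side of \eqref{eq:upper}. There are constants $\bar\eta>0$ and $K\in\mathbb{N}$ independent of $\eps$, and schemes with $M\leq mh$ and $B\leq bh$ that use $(\bm{\mu}_t,\eta_t)$ in place of $\f$, with the following property. On an event whose probability tends to $1$ as $\eps\to0$, every run with an admissible reference in which \eqref{eq:band} holds satisfies
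\begin{align}\label{eq:learn}
\|\x_{t+1}-\rr_{t+1}\|\leq\eps+2\max_{(t-K)_+\leq j\leq t}\eta_j(\bar{\x}_t)\quad\forall t\geq0.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:learn}.
\end{proof}

The bound separates into a resource term $\eps$ and a statistical term. Since $M$ and $B$ do not depend on the amount of training data, learning never has to be stopped.

\section{EVALUATION OF THE BOUNDS}\label{sec:eval}

The normalized bounds do not involve $\kappa$ and can be computed directly. Table~\ref{tab} lists them for planar motion with a delay of $100$ samples, where the reachable set has size $T^d=10^4$. Consider $m=20.4$, which is about $0.2\%$ of this size. The periodic scheme is then within a factor $1.41$ of the best possible bandwidth, while every cloud-managed scheme needs more than four times as much as the periodic one. For $m>10^4$, the optimal bandwidth is $\varphi_{100}\approx63.7$.

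\begin{table}[t]
\caption{Bounds on the normalized bandwidth for $d=2$, $T=100$}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
memory $m$ & $2.8$ & $20.4$ & $105.45$\\
\midrule
period $1/\beta(m)$ & $5$ & $10$ & $20$\\
sufficient, periodic scheme & $2164$ & $1189$ & $709$\\
necessary, all schemes & $1881$ & $846$ & $336$\\
necessary, cloud-managed & $4998$ & $4989$ & $4947$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}\label{sec:conc}

For systems \eqref{eq:sys} with differentiable Mat\'ern-type dynamics and online references, we have determined the high-accuracy trade-off between memory, bandwidth and delay up to a factor depending only on the dimension. The characterization is exact for $m>T^d$ and asymptotically exact for long delays with $m\ll T^d$. The sharp constant between these regimes remains open. Analytic kernels, unknown terms that depend on velocities, and acceleration-limited references require a separate analysis.

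\appendix

Throughout the appendix, $D=d/\nu$, and $C$ denotes constants independent of $\eps$.

\subsection{Proof of Lemma~\ref{lem:len}}\label{app:len}

We use two published results.
\begin{itemize}
\item For real $k>d/2$ and $\eps\leq R$, the ball of radius $R$ in the $L^2$-Sobolev space $\mathcal{W}^k$ on a fixed cube is covered by $2^{C(R/\eps)^{d/k}}$ sup-norm balls of radius $\eps$ \cite{birman}.
\item For a centered Gaussian measure whose reproducing kernel Hilbert space has unit ball $\mathcal{H}$, a closed set $\mathcal{E}$ and $R>0$, we have $P(\mathcal{E}+R\mathcal{H})\geq\Phi(\Phi^{-1}(P(\mathcal{E}))+R)$, where $\Phi$ is the standard normal distribution function \cite{borell}.
\end{itemize}
We also use two simple comparisons. First, adding an independent field cannot decrease $\ell$, as one sees by fixing a favorable value of that field and shifting the codewords. Second, codebooks for two fields yield a codebook for their sum, in which lengths, errors and failure probabilities add. Call a field smooth if all its Sobolev norms on cubes have finite second moments. Then $\ell=o(\eps^{-D})$ by \cite{birman}. Hence, adding or removing an independent smooth field does not affect the validity of \eqref{eq:len} for all $p$.

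\emph{Step 1: Fields of finite range.}
Take a smooth radial function $\psi$ supported in the open unit ball, with non-negative spectral density $\hat\psi(\|\bm{\xi}\|)$. Normalize it such that $\int_0^\infty\hat\psi(u)u^{2\nu+d-1}\mathrm{d}u=c_f$. Let $\g_\lambda$ be the centered stationary Gaussian field whose independent components have covariance $\int_0^\lambda\psi(\x/u)u^{2\nu-1}\mathrm{d}u$. Their spectral density is
\begin{align*}
S_\lambda(\bm{\xi})=\int_0^\lambda\hat\psi(u\|\bm{\xi}\|)u^{2\nu+d-1}\mathrm{d}u .
\end{align*}
The following properties are immediate.
\begin{enumerate}
\item[(a)] Restrictions of $\g_\lambda$ to sets at mutual distance at least $\lambda$ are independent.
\item[(b)] $\g_\lambda$ has the law of $\lambda^\nu\g_1(\cdot/\lambda)$.
\item[(c)] For $\lambda<\lambda'$, the field $\g_{\lambda'}$ has the law of $\g_\lambda+\g_{\lambda,\lambda'}$ with an independent smooth field $\g_{\lambda,\lambda'}$.
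\item[(d)] $S_\lambda\leq\min\{c_f\|\bm{\xi}\|^{-2\nu-d},C\lambda^{2\nu+d}\}$, and $S_\lambda\sim S$ at infinity.
\end{enumerate}

\emph{Step 2: Raising the probability.}
Let $\ell_1(\eps,p)=\ell(\g_1,[0,1]^d,\eps,p)$. Fix $\sigma\in(0,1/\nu)$ with $(1+2\sigma)d/(\nu+d/2)<D-\sigma$. By (d), the ball $\mathcal{H}$ of $\g_1$ is bounded in $\mathcal{W}^{\nu+d/2}$. For small $\eps$, the set $\eps^{-\sigma}\mathcal{H}$ therefore has an $\eps^{1+\sigma}$-net of logarithmic size at most $\eps^{\sigma-D}$. Add this net to an optimal codebook and apply \cite{borell}. For fixed $p$ and small $\eps$, this gives
\begin{align}\label{eq:boost}
\ell_1\big(\eps+\eps^{1+\sigma},1-e^{-\eps^{-\sigma}}\big)\leq\ell_1(\eps,p)+\eps^{\sigma-D}.
\end{align}

\emph{Step 3: Existence of the limit.}
Put $\Lambda(\eps)=\eps^D\ell_1(\eps,1/2)$, which is finite by tightness. Let $\eps_0$ be small, let $\eps\in[\eps_0^4,\eps_0^2]$, and define
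\begin{align*}
q=\big\lceil\big((\eps_0+2\eps_0^{1+\sigma})/\eps\big)^{1/\nu}\big\rceil .
\end{align*}
Then $\eps_0^{-1/\nu}\leq q\leq\eps_0^{-4/\nu}$ and $q^d\eps^D\leq(1+C\eps_0^\sigma)\eps_0^D$.

Write $\g_1=\g_{1/q}+\g_{1/q,1}$, and split the unit cube into $q^d$ subcubes. By (b) and \eqref{eq:boost}, $\ell_1(\eps_0,1/2)+\eps_0^{\sigma-D}$ bits per subcube describe $\g_{1/q}$ with error $q^{-\nu}(\eps_0+\eps_0^{1+\sigma})$. The total failure probability is at most $q^de^{-\eps_0^{-\sigma}}\leq1/4$.

Fix an integer $k\geq\nu+d/2$. Each derivative of $\g_{1/q,1}$ of order at most $k$ has variance at most $C\int_{1/q}^1u^{2\nu-2k-1}\mathrm{d}u\leq Cq^{2(k-\nu)}$. With probability at least $3/4$, its $\mathcal{W}^k$-norm is thus at most $Cq^{k-\nu}$. In that case, it is described with error $q^{-\nu}\eps_0^{1+\sigma}$ by $Cq^d\eps_0^{-(1+\sigma)d/k}\leq q^d\eps_0^{\sigma-D}$ bits. The two errors sum to at most $\eps$, so
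\begin{align*}
\Lambda(\eps)\leq(1+C\eps_0^\sigma)\big(\Lambda(\eps_0)+2\eps_0^\sigma\big).
\end{align*}
Iterating along $\eps_0,\eps_0^2,\eps_0^4,\ldots$ extends this inequality, with larger constants, to all $\eps\leq\eps_0^2$. Hence, $\limsup\Lambda$ is finite and at most $\liminf\Lambda$. Call the limit $\kappa$. Applying \eqref{eq:boost} with $p$ and with $1/2$ shows that $\eps^D\ell_1(\eps,p)\to\kappa$ for every $p\in(0,1)$.

To see that $\kappa>0$, take $\lambda=\eps^{1/\nu}$. By (a) and (b), the values of $\g_\lambda/\eps$ on $\lambda\mathbb{Z}^d\cap[0,1]^d$ are at least $\eps^{-D}$ independent copies of $\g_1(\bm{0})$. So each codeword covers $\g_\lambda$ with probability at most $\rho^{\eps^{-D}}$ for a constant $\rho<1$. The first comparison and (c) give $\kappa>0$.

\emph{Step 4: Transfer to $\f$.}
By (b), \eqref{eq:len} holds for $\g_\lambda$ on cubes of side $\lambda$. By (c), it then holds for every $\g_\lambda$ on every cube. Fix $\zeta\in(0,1)$. Since $S$ is positive and continuous, (d) gives $S\geq(1-\zeta)^2S_\lambda$ for all small $\lambda$. We can therefore realize
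\begin{align}\label{eq:split}
\f=(1-\zeta)\g_\lambda+\f'\quad\text{with $\f'$ independent of $\g_\lambda$.}
\end{align}
Conversely, $S\leq(1+\zeta)^2S_1$ outside a bounded set. Thus, $\f$ plus an independent field has the law of $(1+\zeta)\g_1$ plus an independent band-limited field, which is smooth. The two comparisons and $\zeta\to0$ prove \eqref{eq:len}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:ach}}\label{app:ach}

\emph{Step 1: Tracking.}
Fix small $\alpha,\gamma>0$. The cells are those half-open cubes of a grid with spacing $\alpha$ that meet $\mathbb{X}$. Enlarge each of them concentrically to a closed cube of side $(1+\gamma)\alpha$, which lies in $\mathbb{X}^+$. By Lemma~\ref{lem:len}, there are codebooks with indices of
\begin{align*}
n_c=\big\lceil(1+\gamma)^{d+1}(1-\gamma)^{-D}\kappa\alpha^d\eps^{-D}\big\rceil
\end{align*}
bits for which the following event $\mathcal{E}_\eps$ has probability tending to $1$. On each of the finitely many enlarged cells, some codeword is within $(1-\gamma)\eps$ of $\f$, and $\f$ is $(\eps/\Delta)^{1/2}$-Lipschitz on $\mathbb{X}^+$.

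Suppose that $\mathcal{E}_\eps$ holds, that $\|\x_t-\rr_t\|\leq\eps$, and that the controller has the codeword $\bm{c}$ of the cell containing $\rr_t$. For small $\eps$, both $\x_t$ and $\bar{\x}_t$ lie in the enlarged cell. Then \eqref{eq:sys} and \eqref{eq:ctrl} give
\begin{align}\label{eq:step}
\|\x_{t+1}-\rr_{t+1}\|\leq\|\f(\bar{\x}_t)-\bm{c}(\bar{\x}_t)\|+C\sqrt{\eps\Delta},
\end{align}
which is at most $\eps$. By induction, \eqref{eq:safe} holds if this codeword is always available. The past readings in \eqref{eq:ctrl} take $O(\log(1/\Delta))=o(h)$ bits.

\emph{Step 2: Periodic scheme.}
Define the packets for $t<0$ by the same rule, and initialize $W_0$ accordingly. Admissibility gives $\mathbb{C}(\rr_{t+1},s-1)\subset\mathbb{C}(\rr_t,s)$, so every older piece required in $W_{t+1}$ is in $W_t$. It also gives $\mathbb{C}(\rr_{t+1},w-2)\subset\mathbb{C}(\rr_{t-T},T+w-1)$, so every new piece is in $Y_t$. The cell containing $\rr_t$ belongs to all sets $\mathbb{C}(\rr_t,s)$ with $s\geq0$, and it is served by $Y_t$. The controller hence has its pieces from $w$ consecutive packets, which form the whole index.

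Since $|\mathbb{C}(\rr,s)|\leq\omega_d(sv+\alpha\sqrt d)^d/\alpha^d$, the scheme needs
\begin{align*}
M&\leq\Big\lceil\frac{n_c}{w}\Big\rceil\sum_{s=0}^{w-2}\frac{\omega_d(sv+\alpha\sqrt d)^d}{\alpha^d}+o(h),\\
B&\leq\Big\lceil\frac{n_c}{w}\Big\rceil\frac{\omega_d((T+w-1)v+\alpha\sqrt d)^d}{\alpha^d}.
\end{align*}
Divide by $h$, and let $\eps\to0$ and then $\alpha,\gamma\to0$. The bounds tend to $m_w$ and $(T+w-1)^d/w$.

For $m'\in(m_w,m)$, write $m'=\chi m_w+(1-\chi)m_{w+1}$. Send a fraction $\chi$ of every index with period $w$, and the rest with period $w+1$. In the same limit, this needs memory $m'<m$ and bandwidth at most $(T+w)^d\beta(m')$. Letting $m'\to m$ proves \eqref{eq:upper}.

\emph{Step 3: Large memory.}
Let $W_t$ hold the indices of $\mathbb{C}(\rr_{t-T-1},T)$, and let $Y_t$ carry those of $\mathbb{C}(\rr_{t-T},T)\setminus\mathbb{C}(\rr_{t-T-1},T)$. Together, they contain $W_{t+1}$ and the index of the cell of $\rr_t$. The transmitted cells lie in $\Ball(\rr_{t-T},Tv+\alpha\sqrt d)\setminus\Ball(\rr_{t-T-1},Tv)$, whose volume is at most $\omega_dv^d\varphi_T+O(\alpha)$. In the limit, the normalized memory and bandwidth are thus at most $T^d$ and $\varphi_T$. \hfill$\blacksquare$

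\subsection{Proof of Theorem~\ref{th:conv}}\label{app:conv}

Suppose that, along a sequence $\eps\to0$, there are schemes with $M\leq mh$ and $B\leq bh$ that are $\eps$-safe with a fixed probability $p>0$. Fix small $\alpha,\gamma>0$ with $\alpha\sqrt d<v$. For $\z\in\alpha\mathbb{Z}^d$, let $\mathbb{A}_{\z}$ be the closed cube with center $\z$ and side $(1-\gamma)\alpha$, and put
\begin{align*}
h_\alpha=(1-\gamma)^{d+1}\kappa\alpha^d\eps^{-D}.
\end{align*}
The next lemma removes the plant from the problem. A \emph{path} is an initial segment $(\rr_0,\ldots,\rr_t)$ of an admissible reference. Given $\f$ and the seed, it determines $\x_{\leq t}$, $W_{\leq t}$ and, since $T\geq1$, also $Y_{\leq t+1}$.

\begin{lemma}\label{lem:red}
Fix a finite set $\mathcal{Z}\subset\alpha\mathbb{Z}^d$ whose cubes lie in $\mathbb{X}$, and a finite set $\mathcal{P}$ of paths. For small $\eps$ in the sequence, there is a joint law $Q$ of $\f$, the seed, random elements $F_{\z}$, $\z\in\mathcal{Z}$, and a discrete variable $G$, under which the following holds.
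\begin{enumerate}
\item[(i)] $H(G)=o(h)$.
\item[(ii)] $I(F_{\z};F_{\mathcal{Z}\setminus\{\z\}})\leq\log(2/p)$ for all $\z\in\mathcal{Z}$.
\item[(iii)] If $(\rr_0,\ldots,\rr_t)\in\mathcal{P}$, $\z\in\mathcal{Z}$, $\mathbb{A}_{\z}\subset\Ball(\rr_t,v)$ and $0\leq t_0\leq t$, then the memory and packets of this path satisfy
\begin{align*}
I(F_{\z};G,W_{t_0},Y_{t_0},\ldots,Y_{t+1})\geq h_\alpha .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\mathcal{P}$ contains all initial segments of its paths. Put $\eps'=\frac{1+2\zeta}{1-\zeta}\eps$ and $h'=(1-\zeta)\kappa\vol(\mathbb{A}_{\z})(\eps')^{-D}$, where $\zeta>0$ is so small that the constant ratio $h'/h_\alpha$ exceeds $1$. Use \eqref{eq:split} with $\lambda\leq\gamma\alpha$, and let $F_{\z}$ be the restriction of $\g_\lambda$ to $\mathbb{A}_{\z}$. Under the prior, these restrictions are independent, with laws $\pi_{\z}$.

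\emph{The law $Q$.}
Start with all continuous functions on $\mathbb{A}_{\z}$. As long as some sup-norm ball of radius $\eps'$, with arbitrary center, contains remaining $\pi_{\z}$-mass above $2^{-h'}$, remove it. At most $2^{h'}$ balls are removed. Since \eqref{eq:len} holds for $\g_\lambda$ and every probability level, the remaining set $\mathcal{T}_{\z}$ has mass tending to $1$. Every $\eps'$-ball meets $\mathcal{T}_{\z}$ in mass at most $2^{-h'}$.

Choose a compact set $\mathcal{K}\subset C^1(\mathbb{X}^+)$ that contains $\f$ with probability at least $1-p/4$. Consider the event that the scheme is safe, $\f\in\mathcal{K}$, and $F_{\z}\in\mathcal{T}_{\z}$ for all $\z$. For small $\eps$, its probability is at least $p/2$. Fix values of $\f'$ and the seed for which its conditional probability is at least $p/2$. Let $Q$ be the law conditioned on these values and on the event.

Under $Q$, the family $F_{\mathcal{Z}}$ has a density of at most $2/p$ with respect to $\bigotimes_{\z}\pi_{\z}$. A mutual information is bounded by the divergence from any product law, which proves (ii).

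\emph{The variable $G$.}
Abbreviate $\bm{a}_t=\bm{a}(\x_t,\ldots,\x_{t-n+1})$. For each path $(\rr_0,\ldots,\rr_t)\in\mathcal{P}$, let $G$ record $\bar{\x}_t$ and $[\bm{a}_t+\f(\x_t)]$. Let it also record an element $\f^\circ$ of a fixed finite net of $\mathcal{K}$ such that $\f-\f^\circ$ is $\zeta$-Lipschitz on $\mathbb{X}^+$. Under $Q$, the recorded vectors are bounded independently of $\eps$. Hence, $H(G)=O(\log(1/\Delta))$, which proves (i).

\emph{Reconstruction.}
Let $U=(G,W_{t_0},Y_{t_0},\ldots,Y_{t+1})$ be as in (iii). For any $\y\in\mathbb{A}_{\z}$, continue the path by staying at $\y$ from time $t+1$ on. The readings up to time $t$ are in $G$, so \eqref{eq:local} yields $\bm{u}_t$ and $W_{t+1}$ from $U$ and $\y$. Since $\bm{u}_t\in\Delta\mathbb{Z}^d$, we also obtain
\begin{align*}
\bar{\x}_{t+1}=[\bm{a}_t+\f(\x_t)]+\bm{u}_t,
\end{align*}
and then $\bm{u}_{t+1}$. Thus, $U$ determines the function
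\begin{align*}
\hat{\f}(\y)={}&\y-\bm{u}_{t+1}-\bm{a}(\bar{\x}_{t+1},\ldots,\bar{\x}_{t-n+2})\\
&+\f^\circ(\y)-\f^\circ(\bar{\x}_{t+1}).
\end{align*}
Safety at time $t+2$ shows that the first line is within $\eps+C\Delta$ of $\f(\bar{\x}_{t+1})$. Safety at time $t+1$ gives $\|\bar{\x}_{t+1}-\y\|\leq\eps+C\Delta$. So the second line is within $\zeta(\eps+C\Delta)$ of $\f(\y)-\f(\bar{\x}_{t+1})$. For small $\eps$, we conclude that $\|\hat{\f}-\f\|\leq(1+2\zeta)\eps$ on $\mathbb{A}_{\z}$.

Given $U$, the element $F_{\z}$ therefore lies in $\mathcal{T}_{\z}$ and in the $\eps'$-ball around $(\hat{\f}-\f')/(1-\zeta)$. This intersection has $\pi_{\z}$-mass at most $2^{-h'}$, so
\begin{align*}
I(F_{\z};U)&=\mathrm{E}\,\mathrm{KL}(Q_{F_{\z}|U}\|\pi_{\z})-\mathrm{KL}(Q_{F_{\z}}\|\pi_{\z})\\
&\geq h'-\log(2/p).
\end{align*}
For small $\eps$, this is at least $h_\alpha$, which proves (iii).
\end{proof}

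All information quantities below refer to $Q$. To \emph{approach} $\z$ means to move straight towards $\z$ at speed $v$ and to stop on arrival. If the initial distance is at most $sv-\alpha\sqrt d$, then $\mathbb{A}_{\z}$ is within distance $v$ of the reference after $s-1$ steps.

\emph{Step 1: The bound involving $\beta$.}
We may assume $w\leq T$. Let $\mathbb{X}\supset\Ball(\bm{0},Tv)$, and set
\begin{align*}
t_0=T-w+1,\qquad\mathcal{X}=\alpha\mathbb{Z}^d\cap\Ball(\bm{0},t_0v).
\end{align*}
For $\kk\in\alpha\mathbb{Z}^d$, let $s(\kk)=\lceil(\|\kk\|+\alpha\sqrt d)/v\rceil$. List the offsets with $s(\kk)\leq w-1$ as $\kk_1,\ldots,\kk_J$ in order of non-decreasing norm, and put $s_i=s(\kk_i)$.

For each $\x\in\mathcal{X}$ and each $i$, take the path that approaches $\x$ for $t_0$ steps and then approaches $\x+\kk_i$ for $s_i-1$ steps. Apply Lemma~\ref{lem:red} to these paths and to the set $\mathcal{Z}$ of all points $\x+\kk_i$. The memory at time $t_0$ does not depend on $i$, and we denote it by $W^{\x}$. By \eqref{eq:cloud}, the packets up to time $t_0+w-1=T$ are the same for all paths. Define
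\begin{align*}
U_i=(G,Y_{t_0},\ldots,Y_{t_0+s_i}),
\end{align*}
and note that $U_i$ contains $U_{i-1}$.

Expand $I(W^{\x};U_1,F_{\x+\kk_1},\ldots,U_J,F_{\x+\kk_J})\leq M$ by the chain rule, and drop the non-negative terms belonging to the $U_i$. With $\mathcal{S}=\{\x+\kk_j:j<i\}$, this gives
\begin{align}\label{eq:chain}
M\geq\sum_{i=1}^J I\big(W^{\x};F_{\x+\kk_i}\,\big|\,U_i,F_{\mathcal{S}}\big).
\end{align}

For each $i$, order $\mathcal{Z}$ by increasing $\kk_i^T\z$, breaking ties arbitrarily. Let $\mathcal{Z}_i(\z)$ be the set of predecessors of $\z$. For $j<i$, we have $\|\kk_j\|\leq\|\kk_i\|$ and $\kk_j\neq\kk_i$, so $\kk_i^T\kk_j<\kk_i^T\kk_i$. Therefore, $\mathcal{S}\subset\mathcal{Z}_i(\x+\kk_i)$, \emph{with the same order for every $\x$}. Writing $\z=\x+\kk_i$, the $i$-th term of \eqref{eq:chain} equals
\begin{align*}
&I(F_{\z};W^{\x},U_i,F_{\mathcal{S}})-I(F_{\z};U_i,F_{\mathcal{S}})\\
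&\qquad\geq h_\alpha-I\big(F_{\z};U_i,F_{\mathcal{Z}_i(\z)}\big)\\
&\qquad\geq h_\alpha-\log(2/p)-I\big(F_{\z};U_i\,\big|\,F_{\mathcal{Z}_i(\z)}\big),
\end{align*}
where we used (iii) and then (ii). For fixed $i$, different points $\x$ give different points $\z$. The sum of the last mutual information over $\x\in\mathcal{X}$ is hence at most
\begin{align*}
\sum_{\z\in\mathcal{Z}}I\big(F_{\z};U_i\,\big|\,F_{\mathcal{Z}_i(\z)}\big)&=I(F_{\mathcal{Z}};U_i)\\
&\leq(s_i+1)B+o(h).
\end{align*}
Averaging \eqref{eq:chain} over $\x$ now yields
\begin{align*}
M\geq\sum_{i=1}^J\Big(h_\alpha-\frac{(s_i+1)B}{|\mathcal{X}|}\Big)-o(h).
\end{align*}
Divide by $h$, and let $\eps\to0$ and then $\alpha,\gamma\to0$. We have $\alpha^d|\mathcal{X}|\to\omega_dv^dt_0^d$ and $\alpha^d|\{i:s_i=s\}|\to\omega_dv^d(s^d-(s-1)^d)$. It follows that $m\geq L(b/t_0^d)$, where
\begin{align*}
L(u)=\sum_{s=1}^{w-1}\big(s^d-(s-1)^d\big)\big(1-(s+1)u\big).
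\end{align*}
The function $L$ is affine and strictly decreasing. Summation by parts gives $L(1/w)=m_w$ and $L(1/(w+1))=m_{w+1}$, so $L(\beta(m))=m$. We conclude that $b\geq t_0^d\beta(m)$.

\emph{Step 2: The bound $\varphi_T$.}
Suppose that a discrete variable $U$ satisfies $I(F_{\z};U,G)\geq h_\alpha$ for all $\z\in\mathcal{Z}$. By the chain rule and (ii), $I(F_{\mathcal{Z}};U,G)\geq|\mathcal{Z}|(h_\alpha-\log(2/p))$. With (i), this gives
\begin{align}\label{eq:cut}
H(U)\geq|\mathcal{Z}|h_\alpha-o(h).
\end{align}
Fix $R\in\mathbb{N}$, let $\mathbb{X}\supset\Ball(\bm{0},(R+T)v)$, and consider the straight path $\rr^\circ_j=jv\bm{e}$, $0\leq j\leq R$. Let $\mathcal{Z}$ consist of the lattice points in the balls $\Ball(\rr^\circ_j,Tv-\alpha\sqrt d)$. For $\z$ in the $j$-th ball, follow $\rr^\circ$ until time $j$, and then approach $\z$ for $T-1$ steps. Up to time $j+T$, this path receives the packets $Y^\circ_t$ of the straight path. By (iii) with $t_0=0$, \eqref{eq:cut} applies to $U=(W_0,Y_0^\circ,\ldots,Y^\circ_{R+T})$.

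Integrating over lines parallel to $\bm{e}$ shows that the union of the balls $\Ball(\rr^\circ_j,Tv)$ has volume $\omega_dv^d(T^d+R\varphi_T)$. The same limits as in Step 1 give
\begin{align*}
m+(R+T+1)b\geq R\varphi_T .
\end{align*}
If $b<\varphi_T$, this is false for large $R$.

\emph{Step 3: Cloud-managed schemes.}
Let $\mathbb{X}\supset\Ball(\bm{0},Tv)$ and $\mathcal{Z}=\alpha\mathbb{Z}^d\cap\Ball(\bm{0},Tv-\alpha\sqrt d)$, and approach each $\z\in\mathcal{Z}$ for $T-1$ steps. These finitely many paths share $Y_{T-1}$, $Y_T$ and all but $o(h)$ bits of $W_{T-1}$. Let $U$ consist of the two packets and of the memories $W_{T-1}$ of all paths, so that $H(U)\leq M+2B+o(h)$. By (iii) with $t_0=T-1$, \eqref{eq:cut} applies. In the limit, it gives $m+2b\geq T^d$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:err}}\label{app:err}

Equation \eqref{eq:eps} restates $N=T^dh(\eps^*)$. Since $m_w\sim w^d/(d+1)$, we have $w(m)\asymp1/\beta(m)\asymp(1+m)^{1/d}$ for all $m>0$, and $\beta(m)\sim((d+1)m)^{-1/d}$ as $m\to\infty$.

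(i) If $w(m)\leq T/2$, then \eqref{eq:sandwich} gives $b^*(m)\asymp T^d/w(m)$. Otherwise, there is an $m'\leq m$ with $w(m')=\max\{2,\lceil T/2\rceil\}$. Then $\varphi_T\leq b^*(m)\leq b^*(m')$, and \eqref{eq:upper} gives $b^*(m)\asymp T^{d-1}$. In both cases,
\begin{align*}
b^*(m)\asymp T^d(1+m)^{-1/d}+T^{d-1}.
\end{align*}
Let $b_0=\med\{T^{d-1},(T^{d^2}/\theta)^{1/(d+1)},T^d\}$. Substitution shows $b^*(\theta b_0)\asymp b_0$ in each of the ranges $\theta\leq T^{-d}$, $T^{-d}\leq\theta\leq T$ and $\theta\geq T$. As $b^*$ is non-increasing, $b_\theta\asymp b_0$. This is (i).

(ii) Let $b_1=(T^{d^2}/((d+1)\theta))^{1/(d+1)}$. The hypotheses imply $\theta b_1\to\infty$ and $\theta b_1=o(T^d)$. For every fixed $\chi>0$, \eqref{eq:sandwich} therefore gives $b^*(\chi\theta b_1)\sim\chi^{-1/d}b_1$. Eventually, $(\chi\theta b_1,\chi b_1)$ is thus achievable if $\chi>1$ and not achievable if $\chi<1$. Hence, $b_\theta\sim b_1$, which is \eqref{eq:law}.

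(iii) No $b<\varphi_T$ is achievable. For $b>\varphi_T$, the hypothesis gives $\theta b>T^d$, so $(\theta b,b)$ is achievable. Hence, $b_\theta=\varphi_T$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:learn}}\label{app:learn}

Use the periodic scheme and the event $\mathcal{E}_\eps$ of Appendix~\ref{app:ach}. Choose $\alpha$ and $\gamma$ so small that every packet has room for one additional index, which is possible because $n_c/h=O(\alpha^d)$. Set $\bar\eta=\gamma\alpha/8$.

To \emph{refresh} a cell at time $j$, the cloud selects a codeword with $\|\bm{c}(\x)-\bm{\mu}_j(\x)\|\leq(1-\gamma)\eps+\eta_j(\x)$ on the enlarged cell. Under $\mathcal{E}_\eps$ and \eqref{eq:band}, the codeword closest to $\f$ is such a choice. Every such choice satisfies
\begin{align}\label{eq:fresh}
\|\bm{c}(\x)-\f(\x)\|\leq(1-\gamma)\eps+2\eta_j(\x).
\end{align}

Initialize all cells in this way with $\bm{\mu}_0$. Divide time into blocks of $w+1$ steps, and assign the blocks cyclically to the cells. At the start of a block, refresh its cell, and from then on take all its pieces from the new index. In addition, include the whole new index in every packet of the block. During the block, the controller uses this copy. From then until the next refresh, the last $w+1$ packets contain no outdated piece of that cell, so the index is assembled correctly.

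Let $K$ be $w+1$ times the number of cells. The codeword used at time $t$ then satisfies \eqref{eq:fresh} for some $j$ with $(t-K)_+\leq j\leq t$. For small $\eps$, we have $\eps+2\bar\eta+\sqrt d\Delta<\gamma\alpha/2$. Thus, $\|\x_t-\rr_t\|\leq\eps+2\bar\eta$ keeps $\x_t$ and $\bar{\x}_t$ in the enlarged cell, so that \eqref{eq:step} applies. Together with \eqref{eq:fresh}, this proves \eqref{eq:learn} by induction. \hfill$\blacksquare$

\end{document}
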